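\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\SOS}{\mathrm{SOS}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\Binom}{\mathrm{Binom}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Id}{\mathbf{I}}

\begin{document}
\title{Sum-of-Squares Thresholds for Exact Recovery\\ of a Hidden Community}
\author{Claude}
\date{Autonomous unpublished manuscript}
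\maketitle

\begin{abstract}
We study exact recovery of a hidden community of $K$ among $n$ vertices by the sum-of-squares (SOS) hierarchy and by general semidefinite relaxations of maximum likelihood. Hajek, Wu and Xu showed that the basic relaxation is suboptimal once $K=O(n/\log n)$, located its threshold up to a constant factor, and asked for upper and lower bounds for SOS. We obtain three results.
(1) For planted dense subgraphs with $K=\rho n/\log n$ and edge probabilities of order $\log^2n/n$, all fixed SOS degrees from four on have the same sharp threshold, which we compute. It equals the information-theoretic limit for all such edge probabilities if and only if $\rho\ge1/2$.
(2) For Gaussian submatrix localization with $K=\rho n/\log n$, we determine the threshold exactly when $\rho\le3/8$ or $\rho\ge0.513$, and within $1.1\%$ in between.
(3) For $\sqrt n\log^8n\le K=o(n/\log n)$, in the Gaussian model and in graphs with a bounded ratio of edge probabilities, no semidefinite relaxation of size $\exp(K^2/(n\log^{13}n))$ improves on the basic one, even by a constant factor.
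\end{abstract}

\section{Introduction}

\subsection{Motivation and problem setup}
We want to find a hidden set of vertices whose pairwise measurements are unusually large.

\begin{definition}[Hidden community model]
The community $C^*$ is a uniformly random $K$-subset of $[n]$. Given $C^*$, the symmetric zero-diagonal matrix $A$ has independent entries above the diagonal, with law $P$ when both indices are in $C^*$ and law $Q$ otherwise. We consider two cases.
\begin{itemize}
\item Bernoulli case (planted dense subgraph): $P=\Bern(p)$, $Q=\Bern(q)$, $p>q$.
\item Gaussian case (submatrix localization): $P=\cN(\mu,1)$, $Q=\cN(0,1)$, $\mu>0$.
\end{itemize}
\end{definition}
Let $\alpha,\beta$ be the means of $P,Q$, and let $\sigma^2$ be the variance of $Q$. The signal-to-noise ratio is
\[
\lambda=\frac{K(\alpha-\beta)}{\sigma\sqrt n}.
\]

Hajek, Wu and Xu \cite{HWX} analyzed one semidefinite programming (SDP) relaxation of maximum likelihood, which we call the basic SDP. It is information-theoretically optimal for $K=\omega(n/\log n)$, loses a constant factor for $K=\Theta(n/\log n)$, and loses an unbounded factor for smaller $K\to\infty$. In the last two regimes their necessary and sufficient conditions do not match. They proposed the study of SOS relaxations in sparse graphs as an open direction, and Wu and Xu \cite{WX} asked for a proof that every constant SOS degree is suboptimal for small communities. This leads to the question:
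\begin{quote}
\emph{Can a stronger relaxation do better, and at what community size does the whole hierarchy stop being optimal?}
\end{quote}

\subsection{Main results}
As in \cite{HWX}, success means that the true cluster matrix is the unique optimizer.
\begin{itemize}
\item $K=\rho n/\log n$, Bernoulli case with $p,q\asymp\log^2n/n$. We find the sharp threshold of SOS at every fixed degree at least four (Theorem~\ref{thm:bern}). It agrees with the information limit for all such $p,q$ exactly when $\rho\ge1/2$ (Corollary~\ref{cor:half}). The basic SDP is suboptimal for every $\rho$.
\item $K=\rho n/\log n$, Gaussian case. Every relaxation of size at most $\exp(n/\log^{16}n)$ fails if $\lambda<\max\{2,\sqrt{8\rho}\}$. Degree-four SOS matches this bound unless $3/8<\rho<0.513$, where it is within a factor $1.011$ (Theorem~\ref{thm:gauss}).
\item $\sqrt n\log^8n\le K=o(n/\log n)$. Under mild conditions on $p,q$, the threshold is $\lambda=2$ for the basic SDP and for every strengthening of size at most $\exp(K^2/(n\log^{13}n))$ (Theorem~\ref{thm:two}).
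\end{itemize}

The sufficient conditions come from explicit degree-four certificates. The necessary condition $\lambda\ge2$ comes from a planted distribution on sparse graphs that low-degree polynomials can hardly distinguish from an Erd\H{o}s--R\'enyi graph. In the critical Bernoulli regime these two arguments do not yet meet, because there is a third obstruction. A bounded-degree relaxation can exchange a few weakly attached members of $C^*$ for a small share of a large pseudo-community. We prove this by polynomial extrapolation in the number of exchanged vertices.

The closest sharp result that we know is by Guo, Fang and Lu \cite{GFL}. They determine when the standard SDP is tight for logarithmically many communities, and a spectral condition analogous to $\lambda>2$ appears there. The SOS lower bounds for planted clique and submatrix \cite{DM,BHK} and for densest subgraph \cite{JPRX} concern $K\le\sqrt n$ and do not give sharp constants. A sharp spectral constant was proved for SOS on the Sherrington--Kirkpatrick model in \cite{GJJPR}.

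Several ideas in our proofs are borrowed. Planting an approximate eigenvector in order to reach the spectral edge is due to \cite{BKW,BBKMW}, where it gives conditional hardness for Gaussian matrices and regular graphs. Testing a certificate against a truncated planted density is the pseudo-calibration of \cite{BHK}. Low-degree approximation of semidefinite factorizations goes back to \cite{LRS}; see \cite{KL,BI} for recent exponential bounds. In particular, \cite[Theorem 3.4]{BI} shows that after noise a positive semidefinite function on $\{-1,1\}^N$ is close to a positive semidefinite polynomial, by correcting a factorization over several steps of noise. Lemma~\ref{lem:approx} is a statement of the same kind, and we claim no novelty for the principle. We prove the quantitative form for biased measures that we need.

\subsection{Notation}
We condition on $C^*$, write $\xi$ for its indicator, and set $Z^*=\xi\xi^\top$ and $e_i=\sum_{j\in C^*}A_{ij}$. The identity and all-one matrices are $\Id$ and $\mathbf J$. For matrices, $\succeq$ is the semidefinite order, $\ge$ is the entrywise order, and $\|\cdot\|$ is the spectral norm. For a matrix-valued random variable, $\|F\|_k=(\E\Tr(F^*F)^{k/2})^{1/k}$, and $\|F\|_\infty$ is the maximum of $\|F\|$. Positive constants $c,C$ may change from line to line and may depend on fixed parameters. We abbreviate ``with probability tending to one'' by w.h.p. Symbols introduced inside a proof are local to it.

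\section{Semidefinite programming relaxations}
Let $\Omega_M$ be the set of tuples $x=(x^1,\dots,x^M)$ of indicators of pairwise disjoint $K$-subsets of $[n]$, and let $Z(x)=\sum_kx^k(x^k)^\top$. Maximum likelihood maximizes $\ip{A}{Z(x)}$ over $\Omega_1$. We need $M>1$ only in the proof of Theorem~\ref{thm:bern}.

\begin{definition}
An \emph{$M$-relaxation of size $r$} is a set $\cR\supset\{Z(x):x\in\Omega_M\}$ of symmetric matrices that is an affine image of an affine section of the cone of $r\times r$ positive semidefinite matrices. It may depend on the model parameters but not on $A$ or $C^*$. A \emph{relaxation} is a $1$-relaxation. It \emph{succeeds} if $Z^*$ is the unique maximizer of $\ip AZ$ over $\cR$, and \emph{fails} if $Z^*$ is not a maximizer.
\end{definition}

The basic SDP has feasible set
\begin{equation}\label{eq:basic}
\{Z:\ Z\succeq0,\ Z\ge0,\ Z_{ii}\le1,\ \Tr Z=K,\ \ip{\mathbf J}{Z}=K^2\}.
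\end{equation}
A \emph{pseudo-expectation of degree $2\ell$} is a linear functional $\pE$ on the functions $\Omega_M\to\mathbb R$ given by polynomials of degree at most $2\ell$, such that $\pE1=1$ and $\pE f^2\ge0$ when $\deg f\le\ell$. The matrices $\pE Z(x)$ form an $M$-relaxation $\SOS_{2\ell}$ of size at most $(Mn+1)^\ell$. For $M=1$ and $\ell\ge2$ it is contained in \eqref{eq:basic}.

\section{Analysis of general relaxations}

\begin{assumption}\label{ass}
$\sqrt n\log^8n\le K=O(n/\log n)$. In the Bernoulli case, $Kq\to\infty$ and $q$ is bounded away from $1$.
\end{assumption}
Call an $M$-relaxation \emph{small} if its size is at most $\exp(K^2/(n\log^{13}n))$. For fixed $M$, this includes all relaxations of polynomial size and SOS up to degree $K^2/(n\log^{15}n)$. On pure noise, no small relaxation beats the spectral bound.

\begin{theorem}[Value on pure noise]\label{thm:null}
Suppose Assumption~\ref{ass} holds, and fix $M\ge1$ and $\epsilon>0$. Let $A^0$ be symmetric with zero diagonal and i.i.d.\ entries of law $Q$ above it. For every small $M$-relaxation $\cR$, w.h.p.\ there is $Z\in\cR$ with $Z\ge0$ and
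\[
\ip{A^0}{Z}\ge M\bigl(K(K-1)\beta+(2-\epsilon)K\sigma\sqrt n\bigr).
\]
\end{theorem}

\begin{theorem}[The threshold $\lambda=2$]\label{thm:two}
Suppose Assumption~\ref{ass} holds.
\begin{enumerate}
\item[(a)] If $\limsup\lambda<2$, then every small relaxation fails w.h.p.
\item[(b)] Let $K=o(n/\log n)$, and let $p=O(q)$ in the Bernoulli case. If $\liminf\lambda>2$, then every relaxation contained in \eqref{eq:basic} succeeds w.h.p.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (b) follows from \cite{HWX} and known norm bounds; the new statement is (a). In the regime of (b), maximum likelihood succeeds already when $\lambda$ is a large multiple of $\sqrt{K\log n/n}=o(1)$; see \cite[Sections 4.1 and 5.1]{HWX}. Hence all small relaxations are suboptimal there by an unbounded factor.
\end{remark}

\section{Submatrix localization}
Consider the Gaussian case with $K=\lfloor\rho n/\log n\rfloor$, where $\rho$ and $\lambda=K\mu/\sqrt n$ are fixed. Define
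\[
\lambda_-(\rho)=\max\{2,\sqrt{8\rho}\},\qquad
\lambda_+(\rho)=\max\{u+1/u,\sqrt{8\rho}\}\quad\text{with }u=\max\{1,\sqrt{8\rho/3}\}.
\]

\begin{theorem}[Critical regime: Gaussian case]\label{thm:gauss}
If $\lambda>\lambda_+(\rho)$, then $\SOS_4$ succeeds w.h.p. If $\lambda<\lambda_-(\rho)$, then every small relaxation fails w.h.p.
\end{theorem}
We have $\lambda_+=\lambda_-$ when $\rho\le3/8$ or $\rho\ge3(\sqrt3+1)/16\approx0.5123$. The ratio $\lambda_+/\lambda_-$ is largest at $\rho=1/2$, where it equals $7/(4\sqrt3)<1.011$.

\subsection{Comparison to the information-theoretic limits}
By \cite[Section 4.1]{HWX}, the information limit is $\lambda=\sqrt{8\rho}$, and the threshold of the basic SDP lies between $\sqrt{8\rho}+1/2$ and $\sqrt{8\rho}+2$. Theorem~\ref{thm:gauss} shows that $\SOS_4$ removes this loss entirely for $\rho\ge0.513$, and that no small relaxation does so for $\rho<1/2$.

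\section{Planted densest subgraph}
We use the critical scaling of \cite[Corollary 1]{HWX}: for fixed $\rho>0$ and $a>b>0$,
\begin{equation}\label{eq:scaling}
K=\Bigl\lfloor\frac{\rho n}{\log n}\Bigr\rfloor,\qquad p=\frac{a\log^2n}{n},\qquad q=\frac{b\log^2n}{n}.
\end{equation}
Let $I(x,y)=x-y\log(\mathrm ex/y)$. Let $\gamma_1\in(0,a)$ and $\gamma_2>b$ solve $\rho I(a,\gamma_1)=1$ and $\rho I(b,\gamma_2)=1$, with the convention $\gamma_1=0$ if $\rho a\le1$. Put
\[
\lambda_0=\lim\lambda=\frac{\rho(a-b)}{\sqrt b},\qquad h_1=\frac{\rho(\gamma_1-b)}{\sqrt b},\qquad h_2=\frac{\rho(\gamma_2-b)}{\sqrt b}.
\]
The numbers $h_1$ and $h_2$ are the limits of the minimum over $C^*$, and of the maximum outside $C^*$, of $(e_i-Kq)/\sqrt{nq}$.

\begin{theorem}[Sharp threshold for SOS: Bernoulli case]\label{thm:bern}
Assume \eqref{eq:scaling} and fix $\ell\ge2$. If
\begin{equation}\label{eq:three}
h_1>h_2,\qquad\lambda_0>2,\qquad h_1>1,
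\end{equation}
then $\SOS_{2\ell}$ succeeds w.h.p. If one of these inequalities is strictly reversed, then $\SOS_{2\ell}$ fails w.h.p.
\end{theorem}

\subsection{Comparison to the information-theoretic limits}
By \cite[Corollary 1]{HWX}, the information limit is $h_1=h_2$. For the basic SDP, $h_1-h_2>4$ is sufficient and $h_1-h_2\ge1/4$ is necessary.

The logarithmic mean $\gamma_0=(a-b)/\log(a/b)$ satisfies $I(a,\gamma_0)=I(b,\gamma_0)$ and $b<\gamma_0<(a+b)/2$. On $[b,a]$ the function $I(a,\cdot)$ decreases and $I(b,\cdot)$ increases. So $\gamma_1>\gamma_2$ forces $\gamma_2<\gamma_0$, and therefore
\begin{equation}\label{eq:logmean}
h_1>h_2\quad\Longrightarrow\quad\lambda_0>2h_2.
\end{equation}

\begin{corollary}\label{cor:half}
If $\rho\ge1/2$, then $\SOS_4$ succeeds w.h.p.\ for all $a,b$ with $h_1>h_2$. If $\rho<1/2$, there are $a,b$ with $h_1>h_2$ for which every small relaxation fails w.h.p.
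\end{corollary}
\begin{proof}
Since $I(b,y)\le(y-b)^2/(2b)$ for $y\ge b$, we have $h_2\ge\sqrt{2\rho}$. For $\rho\ge1/2$, the condition $h_1>h_2$ and \eqref{eq:logmean} thus give \eqref{eq:three}. For $\rho<1/2$, fix $\lambda_0\in(\sqrt{8\rho},2)$ and let $b\to\infty$. Taylor expansion gives $h_2\to\sqrt{2\rho}$ and $h_1\to\lambda_0-\sqrt{2\rho}$. So $h_1>h_2$ for large $b$, and Theorem~\ref{thm:two}(a) applies.
\end{proof}

\begin{remark}
The third condition in \eqref{eq:three} does not follow from the first two. Just above the information limit we have $0<h_2<h_1<\lambda_0/2$. With $\rho a$ and $\rho b$ held fixed, all three numbers are proportional to $\sqrt\rho$. We can therefore arrange $h_2<h_1<1<\lambda_0/2$.
\end{remark}

\section{Discussions}
In the range we treat, strengthening the basic SDP helps only when $K$ is of order $n/\log n$. There it removes much of the loss caused by vertices of atypical degree, but never the barrier $\lambda=2$. Our negative results concern tightness of a relaxation and do not cover rounding followed by clean-up. Indeed, as recalled in \cite{HWX}, in the critical regime message passing with clean-up needs only $\lambda>1/\sqrt{\mathrm e}$ and the information-theoretic condition.

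Some cases remain open. We do not close the Gaussian gap for $3/8<\rho<0.513$, and we do not treat equality in \eqref{eq:three}. The condition $h_1\ge1$ is proved necessary only for fixed degree. For $K\asymp n/\log n$ and graphs denser than \eqref{eq:scaling}, we give only the necessary condition of Theorem~\ref{thm:two}(a).

\section{Proofs}
We use the following facts about degrees, proved in Appendix~\ref{app:facts}.

\begin{lemma}\label{lem:deg}
Assume \eqref{eq:scaling}, let $d=nq$ and $g_i=(e_i-Kq)/\sqrt d$, and fix $\epsilon>0$ and $M\ge1$. The following hold w.h.p.
\begin{enumerate}
\item[(a)] $\min_{i\in C^*}g_i\ge h_1-\epsilon$, at least $M$ vertices of $C^*$ have $g_i\le h_1+\epsilon$, and $|\max_{j\notin C^*}g_j-h_2|\le\epsilon$. Also $\max_ie_i\le C\sqrt d$, with $C$ depending only on $\rho,a,b$.
\item[(b)] The set $\{i:|e_i-\E e_i|>\epsilon\sqrt d\}$ has at most $n^{1-c}$ elements, and every vertex has $O(1)$ neighbors in it.
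\end{enumerate}
\end{lemma}

\subsection{Sufficient conditions}
\begin{proof}[Proof of Theorem~\ref{thm:two}(b)]
By \cite[Theorem 1]{HWX}, the basic SDP succeeds if
\[
\min_{i\in C^*}e_i-\max\Bigl\{\max_{j\notin C^*}e_j,K\beta\Bigr\}>\|A-\E A\|-\beta .
\]
We have $\sigma\sqrt n\gg\log n$. In the Bernoulli case this holds because $\lambda>2$ and $p=O(q)$ give $\sqrt{nq}=\Omega(n/K)$. By Gaussian or Bernstein tail bounds, $\max_i|e_i-\E e_i|=O(\sigma\sqrt{K\log n}+\log n)=o(\sigma\sqrt n)$ w.h.p. So the left side is $(1-o(1))\lambda\sigma\sqrt n$. The right side is at most $(2+o(1))\sigma\sqrt n$ by Lemma~\ref{lem:norm}.
\end{proof}

For $x\in\Omega_1$ define
\[
\Delta=\xi^\top A\xi-x^\top Ax,\quad y=x-\xi,\quad w_i=y_i^2,\quad s=\sum_{i\in C^*}w_i=\sum_{j\notin C^*}w_j,\quad t=s/K,
\]
and let $w(S)=\sum_{i\in S}w_i$. The $\{0,1\}$-valued function $w_i$ is affine: it equals $-y_i$ for $i\in C^*$ and $y_i$ otherwise. Write $f\unlhd g$ if $g-f$ is, on $\Omega_1$, a sum of squares of polynomials of degree at most two. Since $w_iw_j$ and $w_i(1-w_j)$ equal their own squares,
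\begin{equation}\label{eq:rules}
0\unlhd w_iw_j\unlhd w_i,\qquad0\unlhd tw_i\unlhd w_i,\qquad tw_i\unlhd t,\qquad t^2\unlhd t.
\end{equation}
To prove that $\SOS_{2\ell}$ succeeds for $\ell\ge2$, it suffices to show that $\Delta\unrhd\delta s$ for some $\delta>0$. Indeed, an optimal $\pE$ then has $\pE y_i^2=0$ for all $i$, so $\pE xx^\top=Z^*$ by Cauchy--Schwarz.

\subsubsection{Gaussian case}
\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:gauss}]
Let $\theta=\sqrt{8\rho}$. Choose $\theta'>\max\{1,\theta/\sqrt3\}$ and $c_0>0$ with $\lambda-2c_0>\max\{\theta,\theta'+1/\theta'\}$, and let $\epsilon>0$ be small. All estimates below hold w.h.p.

Up to a diagonal matrix with entries $O(\sqrt{\log n})$, we have $A=\mu\xi\xi^\top+\sqrt nW$, where $W$ is a GOE matrix with off-diagonal variance $1/n$. Let $g=W\xi$. The compression of $W$ to $\xi^\perp$ is independent of $g$, so we may take it to be the compression of a GOE matrix $G$ independent of $g$. Put $z=y+t\xi$. Then $z\perp\xi$, $x=(1-t)\xi+z$, and $\|z\|^2=2s-ts$, so $s\unlhd\|z\|^2\unlhd2s$. Expanding,
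\[
\Delta/\sqrt n\ \unrhd\ z^\top(\lambda\Id-G)z-2(1-t)g^\top y+t^2\xi^\top g-o(1)s .
\]
The third term is absorbed in $o(1)s$, because $\xi^\top g=o(K)$.

Let $T_1=\{i:2|g_i|>\epsilon\}$ and $T=\{i:2|g_i|>\theta'\}$. Since $\Prob\{2|g_i|>u\}\le n^{-u^2/\theta^2+o(1)}$, we have
\[
\max_i2|g_i|\le\theta+o(1),\qquad|T_1|\le n^{1-c},\qquad|T|\le n^{2/3-c}.
\]
Let $V$ be diagonal with entries $2|g_i|\mathbf 1\{i\in T_1\}$. By \eqref{eq:rules}, $w_i\unlhd z_i^2+2t$. Hence $2(1-t)g^\top y\unlhd z^\top Vz+3\epsilon s$, and
\begin{equation}\label{eq:gmain}
\Delta/\sqrt n\ \unrhd\ z^\top(\lambda\Id-G-V)z-4\epsilon s.
\end{equation}

Condition on $g$. We claim that both diagonal blocks of $\lambda\Id-G-V$ for the partition $(T,T^c)$ are $\succeq c_0\Id$. For $T$ this follows from $\|G_{TT}\|=o(1)$. For $T^c$, the Sudakov--Fernique inequality gives, with $h\sim\cN(0,\Id)$,
\begin{align*}
\E\max_{\|u\|=1}\bigl(u^\top Gu+\theta'\|u_{T_1}\|^2\bigr)
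&\le\E\max_{\|u\|=1}\bigl(2h^\top u/\sqrt n+\theta'\|u_{T_1}\|^2\bigr)\\
&\le\max_{v\ge0}\bigl(2v+\theta'(1-v^2)\bigr)+o(1)=\theta'+1/\theta'+o(1),
\end{align*}
and Gaussian concentration proves the claim.

It remains to bound the off-diagonal block $B=G_{TT^c}$, with columns $b_j$. Put $\zeta_j=b_j^\top z_T$, so that
\[
z_T^\top Bz_{T^c}=\sum_{j\notin T}y_j\zeta_j+t\,z_T^\top B\xi_{T^c}.
\]
The last term is $\unlhd\epsilon\|z\|^2+t^2\|B\xi_{T^c}\|^2/\epsilon\unlhd3\epsilon s$, since $\E\|B\xi_{T^c}\|^2\le|T|$. Completing the square twice gives
\[
y_j\zeta_j\unlhd\epsilon w_j+w_j\zeta_j^2/\epsilon\unlhd2\epsilon w_j+\zeta_j^4/\epsilon^3 .
\]
We bound $\sum_j\zeta_j^4$ as in the certificate for the $2\to4$ norm in \cite{BBH}. View $a_j=b_jb_j^\top-\Id/n$ as vectors. They are independent and centered, with covariance $\preceq2\Id/n^2$, and $\max_j\|a_j\|\le n^{-1/3-c}$ w.h.p. The matrix Chernoff bound \cite{Tropp}, applied after truncation, gives $\|\sum_ja_ja_j^\top\|=O(n^{-1}+n^{-2/3-2c}\log n)$. Since $\zeta_j^2=\ip{a_j}{z_Tz_T^\top}+\|z_T\|^2/n$, we get
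\[
\sum_{j\notin T}\zeta_j^4\unlhd o(n^{-2/3})\|z_T\|^4 .
\]
Finally, $4-z_i^2=(y_i-t\xi_i)^2+2(1-w_i)^2+2(1-t^2\xi_i)$ is a sum of squares of affine functions, because $1-t^2=K^{-1}\sum_{k\in C^*}((1-w_k)^2+(w_k-t)^2)$. Therefore $\|z_T\|^4\unlhd4|T|\|z_T\|^2$, and $\sum_j\zeta_j^4\unlhd o(1)s$. Substituting in \eqref{eq:gmain} gives $\Delta/\sqrt n\unrhd(c_0-20\epsilon)s$.
\end{proof}

\subsubsection{Bernoulli case}
\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:bern}]
Use the notation of Lemma~\ref{lem:deg}. Let $T$ be the set in part (b), and let $\bar A=A-\E A$. Constants in $O(\epsilon)$ are absolute. Since $\sum_iy_i=0$,
\[
\Delta=-2\sqrt d\,g^\top y-y^\top\E[A]y-y^\top\bar Ay,\qquad y^\top\E[A]y\unlhd(p-q)s^2=(\lambda_0+o(1))\sqrt d\,ts .
\]
Obtain $y',\xi'$ from $y,\xi$ by setting the coordinates in $T$ to zero, and put $z=y'+t\xi'$. By Lemma~\ref{lem:deg}(b), $\max_j\sum_{i\in T}|\bar A_{ij}|=O(1)$. This has two consequences. First, $y^\top\bar Ay\unlhd y'^\top\bar Ay'+O(1)s$ by \eqref{eq:rules}. Second, $|(\bar A\xi')_i|\le2\epsilon\sqrt d$ for $i\notin T$. Together with $\|\bar A\|\le(2+\epsilon)\sqrt d$ from Lemma~\ref{lem:norm}, the second gives
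\[
y'^\top\bar Ay'=z^\top\bar Az-2t\,\xi'^\top\bar Ay'-t^2\xi'^\top\bar A\xi'\unlhd(2+\epsilon)\sqrt d\,\|z\|^2+O(\epsilon)\sqrt d\,s .
\]
Since $t\,w(T)\unlhd|T|t=o(1)s$, we also have
\[
\|z\|^2=w(T^c)-2t\,w(C^*\setminus T)+t^2|C^*\setminus T|\unlhd w(T^c)-ts+o(1)s
\]
and $ts\unlhd w(C^*\setminus T)+o(1)s$. As $\lambda_0>2$, these bounds combine to
\[
\Delta/\sqrt d\ \unrhd\ 2\sum_{i\in C^*}g_iw_i-2\sum_{j\notin C^*}g_jw_j-2w(T^c)-(\lambda_0-2)w(C^*\setminus T)-O(\epsilon)s .
\]
Up to $O(\epsilon)$, the coefficient of $w_i$ is at least $\lambda_0$ on $C^*\setminus T$, at least $2h_1$ on $C^*\cap T$, at least $-2h_2$ on $T\setminus C^*$, and at least $-2$ elsewhere. Hence
\[
\Delta/\sqrt d\ \unrhd\ \bigl(\min\{\lambda_0,2h_1\}-\max\{2,2h_2\}-O(\epsilon)\bigr)s .
\]
By \eqref{eq:three} and \eqref{eq:logmean}, the coefficient is positive for small $\epsilon$.
\end{proof}

\subsection{Necessary conditions}

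\subsubsection{General relaxations}
We first prove Theorem~\ref{thm:null} for $Q=\Binom(m,q)$ with $m$ fixed. This covers the Bernoulli case, and the Gaussian case will follow by taking $m$ large. Join each pair of vertices by $m$ parallel \emph{edges}. Each edge $e$ carries an independent variable $X_e\sim\Bern(q)$, and $A^0_{ij}$ is the sum of the variables between $i$ and $j$. Thus $\beta=mq$ and $\sigma^2=mq(1-q)$.

The functions $\chi_H=\prod_{e\in H}\frac{X_e-q}{\sqrt{q(1-q)}}$, indexed by sets $H$ of edges, form an orthonormal basis. The noise operator $T_u$ resamples each variable with probability $1-\mathrm e^{-u}$, so $T_u\chi_H=\mathrm e^{-u|H|}\chi_H$. The next lemma is proved in Appendix~\ref{app:approx}.

\begin{lemma}\label{lem:approx}
For each $\epsilon>0$ there is $c>0$ such that the following holds for all $D\ge1/c$, any number of variables, any $q\in(0,1)$ and any matrix dimension. If $U(X)\succeq0$ for all $X$, then there is a matrix polynomial $S$ of degree at most $D$ with $S(X)\succeq0$ for all $X$ and
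\[
\|T_\epsilon U-S\|_2\le\exp(-cD/\log^2D)\|U\|_2 .
\]
\end{lemma}

We now construct the planted distribution. Each planted set comes with a much larger balancing set. For every other vertex, we reduce the variance of a weighted difference of its degrees into these two sets. Fix a small $\epsilon>0$ and put
\[
\tau=1-\epsilon,\quad\kappa=(1-\epsilon)K/n,\quad\pi_+=\kappa,\quad\pi_-=\sqrt\kappa,\quad\pi_0=1-M(\pi_++\pi_-),\quad D=\Bigl\lfloor\frac{K^2}{n\log^{10}n}\Bigr\rfloor .
\]
Define $z_+>0>z_-$ by $\pi_+z_++\pi_-z_-=0$ and $\pi_+z_+^2+\pi_-z_-^2=1$. Then $\pi_+z_+^2\to1$ and $z_+|z_-|\le1/\pi_-$.

Give the vertices i.i.d.\ \emph{labels} $\omega_i$. A label equals $0$ with probability $\pi_0$, and equals $(k,\pm)$ with probability $\pi_\pm$ for each \emph{color} $k\in[M]$. Let $z(k,\pm)\in\mathbb R^M$ be $z_\pm$ times the $k$th basis vector, and let $\eta(k,\pm)=\pi_\pm^{-1/2}$. Set $z(0)=0$ and $\eta(0)=0$. For a random label,
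\begin{equation}\label{eq:moments}
\E z=0,\quad\E zz^\top=\Id,\quad\|z\|\le\eta,\quad\E\eta\le2M\kappa^{1/4},\quad\E\eta^j\le2M\kappa^{1-j/2}\ \ (j\ge2).
\end{equation}
Call $\omega$ \emph{typical} if the count of every nonzero label is within a factor $1\pm\epsilon$ of its mean. This holds w.h.p.

Let $N_\pm=\lceil(1+\epsilon)mn\pi_\pm\rceil$, and define $c_j$ by $\sum_jc_jx^j/j!=\exp(-\tau^2x^2/(2\pi_0))$. The next lemma, proved in Appendix~\ref{app:row}, provides the variance reduction.

\begin{lemma}\label{lem:row}
For large $n$ there is a law $\nu$ on $\{0,1\}^{N_+}\times\{0,1\}^{N_-}$, invariant under permutations within each group of coordinates, with the following property. If $H$ has $j$ coordinates in the first group and $k$ in the second, then $\hat\nu(j,k)=(mn)^{(j+k)/2}\E_\nu\chi_H$ satisfies
\[
\hat\nu(j,k)=c_{j+k}z_+^jz_-^k\ \text{ if }j+k\le30,\qquad|\hat\nu(j,k)|\le C^{j+k}\sqrt{(j+k)!}\,\pi_+^{-j/2}\pi_-^{-k/2}\ \text{ always}.
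\]
\end{lemma}

For typical $\omega$, let $\Prob_\omega$ be the law of $X$ made of the following independent pieces.
\begin{itemize}
\item For each vertex $v$ of label $0$ and each color $k$, the edges from $v$ to the labels $(k,+)$ and $(k,-)$ follow the marginal of $\nu$ on that many coordinates of the two groups.
\item Every other edge $e$, with endpoints $i,j$, has $\E\chi_e=2\tau\ip{z(\omega_i)}{z(\omega_j)}/\sqrt{mn}$.
\end{itemize}
The second rule gives valid probabilities. It raises $q$ by at most $O(\sqrt n/K)=o(1)$, and lowers it by at most $O(\sqrt{q/K})=o(q)$. The expectation of $\chi_H$ under $\Prob_\omega$ is
\begin{equation}\label{eq:gH}
g_H(\omega)=(mn)^{-|H|/2}\prod_{\substack{ij\in H\\ \omega_i,\omega_j\ne0}}2\tau\ip{z(\omega_i)}{z(\omega_j)}\prod_{\substack{v\in V(H)\\ \omega_v=0}}\psi(\omega_{N_H(v)}).
\end{equation}
Here $N_H(v)$ lists the neighbors of $v$ in $H$ with multiplicity. The function $\psi$ vanishes if one of its arguments is $0$, and is otherwise the product over colors of the corresponding values of $\hat\nu$. By Lemma~\ref{lem:row}:
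\begin{enumerate}
\item[(P1)] $\psi(\omega_1)=0$ and $\psi(\omega_1,\omega_2)=-(\tau^2/\pi_0)\ip{z(\omega_1)}{z(\omega_2)}$.
\item[(P2)] For $k\le30$, the mean of $\psi(\omega_1,\dots,\omega_k)$ over any one argument is zero.
\item[(P3)] $|\psi(\omega_1,\dots,\omega_k)|\le C^k\sqrt{k!}\prod_i\eta(\omega_i)$.
\end{enumerate}
Since $D\le N_\pm$, formula \eqref{eq:gH} defines $g_H(\omega)$ for all $|H|\le D$ and all $\omega$, typical or not. The following bound is proved in Appendix~\ref{app:count}.

\begin{lemma}\label{lem:count}
For every real function $f$ of the labels, $\sum_{|H|\le D}(\E[fg_H])^2\le\exp(CD/\log^3n)\,\E f^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
Add to $\cR$ the valid constraints $Z\succeq0$, $0\le Z\le\mathbf J$, $\Tr Z=MK$ and $\ip{\mathbf J}Z=MK^2$. The new size $r$ satisfies $\log r=O(D/\log^3n)$, and also $\log n=o(D/\log^3n)$. Let $\val(X)=\sup_{Z\in\cR}\ip{A^0}Z$.

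\emph{Concentration.} We have $\val\le MK^2\beta+MK\|A^0-\E A^0\|$, and Assumption~\ref{ass} gives $nq\gg\log n$. So $\E\val=O(K^2q+K\sqrt{nq})$ by Lemma~\ref{lem:norm}. The function $\val/2$ is a supremum of linear forms in $X$ with coefficients in $[0,1]$, hence is self-bounding. By \cite[Theorem 6.12]{BLM}, it deviates from its mean by more than $u$ with probability at most $2\exp(-u^2/(\E\val+u))$. Thus
\begin{equation}\label{eq:conc}
\Prob\{|\val-\E\val|>\epsilon K\sigma\sqrt n\}\le2\mathrm e^{-cK}.
\end{equation}
Put $v_0=\E\val+\epsilon K\sigma\sqrt n$ and $v(X)=\max\{\val(X),v_0\}$. Then $\|v-v_0\|_2\le\mathrm e^{-cK}$.

\emph{Factorization.} There are positive semidefinite matrices $U(X)$ and $Y(x)$, of dimension at most $r+1$, such that for all $X$ and all $x\in\Omega_M$,
\begin{equation}\label{eq:fact}
v(X)-\ip{A^0}{Z(x)}=\ip{U(X)}{Y(x)},\qquad\Tr Y(x)\le r+1,\qquad\Tr U(X)\le n^{C}.
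\end{equation}
This is standard \cite{GPT,BDP}, and we recall the argument. Restrict the program to the smallest face of the cone containing its feasible set, so that it is strictly feasible. Duality gives the factorization with $\val$ in place of $v$, and one more diagonal entry accounts for $v-\val$. Restrict to the joint range of the $Y(x)$. Change basis so that the element of their convex hull with the largest determinant is $\Id$. First-order optimality gives the bound on $\Tr Y(x)$. Also $\Tr U(X)=\ip{U(X)}{\Id}$ is an average of values of the left side.

\emph{Testing the factorization.} For typical $\omega$, each label $(k,+)$ occurs between $(1-\epsilon)^2K$ and $K$ times. Pad these $M$ sets with vertices of label $0$ to obtain $x_\omega\in\Omega_M$. Let $\E'$ denote the average over $\omega$ conditioned on being typical, and set
\[
\Lambda=\sum_{|H|\le D}\chi_H\,\E'[g_H(\omega)Y(x_\omega)],\qquad\Lambda_1=\sum_{|H|\le D}\chi_H\,\E'[g_H(\omega)] .
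\]
Apply Lemma~\ref{lem:count} to the indicator of typicality, and to its product with each entry of $Y(x_\omega)$. This gives $\|\Lambda_1\|_2,\|\Lambda\|_2\le\exp(CD/\log^3n)$. Take $S$ from Lemma~\ref{lem:approx}. Since $\deg S\le D$,
\[
\E\ip\Lambda S=\E'\,\E_{\Prob_\omega}\ip{Y(x_\omega)}{S(X)}\ge0 .
\]
Hence $\E\ip{\Lambda}{T_\epsilon U}\ge-\exp(CD/\log^3n-cD/\log^2n)=-o(1)$. On the other hand, $\ip{A^0}{Z(x)}$ has degree one in $X$, so \eqref{eq:fact} gives
\[
\E\ip\Lambda{T_\epsilon U}=\E[\Lambda_1T_\epsilon v]-\E'\,\E_{\Prob_\omega}T_\epsilon\ip{A^0}{Z(x_\omega)} .
\]
Since $\E\Lambda_1=1$ and $D=o(K)$, the first term is at most $v_0+\|\Lambda_1\|_2\|v-v_0\|_2=v_0+o(1)$. Under $\Prob_\omega$, edges at a vertex of label $0$ have mean $q$, because $c_1=0$. So the subtracted term is at least
\[
MK(K-1)\beta+(1-o(1))\,\mathrm e^{-\epsilon}M(1-\epsilon)^4K^2\,\frac{2\tau\sigma z_+^2}{\sqrt n}
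=M\bigl(K(K-1)\beta+(2-O(\epsilon))K\sigma\sqrt n\bigr).
\]
Up to $o(1)$ this is a lower bound on $v_0$. Now \eqref{eq:conc} proves the binomial case, after rescaling $\epsilon$.

\emph{Gaussian entries.} Take $q=1/2$. Under the quantile coupling, a standard normal variable is a standardized $\Binom(m,1/2)$ variable plus a centered error. The error has finite fourth moment, and its variance tends to $0$ as $m\to\infty$. For large fixed $m$, Lemma~\ref{lem:norm} shows that the error matrix has norm at most $\epsilon\sqrt n$ w.h.p. Its inner product with any $Z\in\cR$ is then at most $\epsilon MK\sqrt n$ in absolute value. Since $\ip{\mathbf J-\Id}Z=MK(K-1)$ on $\cR$, the Gaussian case follows from the binomial case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}(a)]
Couple $A$ and $A^0$ so that $A\ge A^0$. The matrix $Z\ge0$ of Theorem~\ref{thm:null} satisfies $\ip AZ\ge K(K-1)\beta+(2-\epsilon)K\sigma\sqrt n$. By Chebyshev's inequality, $\ip A{Z^*}=K(K-1)\beta+(\lambda+o(1))K\sigma\sqrt n$ w.h.p. For small $\epsilon$ this is less than $\ip AZ$.
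\end{proof}

\subsubsection{Gaussian case}
\begin{proof}[Proof of necessity in Theorem~\ref{thm:gauss}]
For $\lambda<2$, use Theorem~\ref{thm:two}(a). For $\lambda<\sqrt{8\rho}$, the extreme value estimates in the proof of \cite[Theorem 4]{HWX} give, w.h.p.,
\[
\max_{j\notin C^*}e_j-\min_{i\in C^*}e_i\ge(\sqrt{8\rho}-\lambda-o(1))\sqrt n .
\]
Exchanging the two extremal vertices raises the objective by $2(e_j-e_i-A_{ij})>0$, so every relaxation fails.
\end{proof}

\subsubsection{Bernoulli case}
We use an elementary fact about polynomials of degree at most $2\ell$ with values in a Euclidean space.

\begin{lemma}\label{lem:poly}
Let $M$ be large in terms of $\ell$. A polynomial in one variable that is bounded by $B$ on $\{1,\dots,M\}$ varies by $O_\ell(B/M)$ on $[0,1]$. A polynomial in $(k,s)$ that is bounded by $B$ at the integer points with $0\le k\le s$ and $1\le s\le M$ varies by $O_\ell(B/M)$ on $[0,1]^2$.
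\end{lemma}
\begin{proof}
It suffices to treat scalar polynomials. After rescaling by $M$, the points form an $O(1/M)$-net of a fixed interval or triangle. Let $B'$ be the supremum norm there. By equivalence of norms, the gradient on the unit interval or square is $O_\ell(B')$. So $B'\le B+O_\ell(B'/M)$, which gives $B'\le2B$. The gradient bound now gives the claim.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:bern}]
If $h_1<h_2$, then Lemma~\ref{lem:deg}(a) gives an improving exchange of two vertices. If $\lambda_0<2$, use Theorem~\ref{thm:two}(a). Now suppose $h_1<1$. Fix $h\in(h_1,1)$, a small $\epsilon>0$ and a large integer $M$. In this proof, $C$ and the constants in $O(1/M)$ do not depend on $M$ or $\epsilon$.

\emph{Step 1: typical events.} By Lemma~\ref{lem:deg}, w.h.p.\ there is $T\subset C^*$ with $|T|=M$ and $e_i\le Kq+h\sqrt d$ on $T$. Let $C'=C^*\setminus T$. By concentration of the edge counts, w.h.p.\ the average of $e_i$ over $C'$ is $\bar e=Kp+o(\sqrt d)$, the average outside $C^*$ is $Kq+o(\sqrt d)$, and the edge density of $C'$ is at least $q$.

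The set $V=\{j\notin C^*:e_j\ge Kq-\epsilon\sqrt d\}$ has $(1-o(1))n$ elements w.h.p. It is determined by the edges touching $C^*$, so given $V$ the entries of $A_{VV}$ are i.i.d.\ $\Bern(q)$. Apply Theorem~\ref{thm:null} to $\SOS_{2\ell}$ for $M$ disjoint subsets of $V$ of size $s_0=\lfloor K/(2M)\rfloor$, and average over permutations of the $M$ sets. W.h.p.\ we obtain a permutation-invariant pseudo-expectation $\pE$ of degree $2\ell$ with
\begin{equation}\label{eq:pseudo}
\pE\,(x^1)^\top Ax^1\ge s_0(s_0-1)q+(2-\epsilon)s_0\sqrt d .
\end{equation}

Suppose that these events hold and that $Z^*$ is a maximizer. The cone of sums of squares of degree-$\ell$ polynomials on the finite set $\Omega_1$ is closed. So by duality $\Delta/\sqrt d=\|f\|^2$ on $\Omega_1$, for a vector $f$ of polynomials of degree at most $\ell$. Write $x=\xi-u+v$, with $u$ supported on $C^*$ and $v$ outside it, and regard $f$ as a polynomial in $(u,v)$. Then $f(0,0)=0$ and
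\begin{equation}\label{eq:Delta}
\Delta=2\sum_ie_iu_i-2\sum_je_jv_j-v^\top Av+2u^\top Av-u^\top Au .
\end{equation}

\emph{Step 2: symmetrization.} Let $\E^u_{k,s}$ average over the indicator $u$ of the union of a uniform $k$-subset of $T$ and an independent uniform $(s-k)$-subset of $C'$. Let $\E^v_s$ average over the indicator $v$ of a uniform $s$-subset of $[n]\setminus C^*$. Averages of monomials are ratios of falling factorials. So these operators act on polynomials with $k,s$ as formal variables, without raising the total degree. Moreover, $\E^u_{0,0}$ and $\E^v_0$ are the evaluations at $u=0$ and at $v=0$.

Set $\bar f(k,s,v)=\E^u_{k,s}f$ and $\phi(k,s)=\E^v_s\bar f$. There are polynomials $\Phi,\Psi$ of degree at most $2\ell$ with
\begin{align}
\E^u_{0,s}\|f\|^2&=\|\bar f(0,s,v)\|^2+s\,\Phi(s,v),\label{eq:Phi}\\
\E^v_s\|\bar f(k,s,v)\|^2&=\|\phi(k,s)\|^2+s\,\Psi(k,s),\label{eq:Psi}
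\end{align}
because in each line the other two terms agree at $s=0$. At admissible integer arguments, $s\Phi$ and $s\Psi$ are variances. In particular, for $1\le s\le|C'|$ the polynomial $\Phi(s,\cdot)$ is a sum of squares of polynomials of degree at most $\ell$.

\emph{Step 3: few exchanged vertices.} Since $A\ge0$, we have $\Delta\le2\sum_ie_iu_i$ on $\Omega_1$. Hence $\E^v_s\E^u_{k,s}\|f\|^2\le Cs$ for integers $0\le k\le s$ with $1\le s\le M$. At these points, therefore,
\[
0\le\Psi(k,s)\le C,\qquad0\le\E^v_s\Phi(s,v)\le C,\qquad\|\phi(0,s)\|\le\sqrt{CM}.
\]
Since $\phi(0,0)=0$, Lemma~\ref{lem:poly} gives
\[
\Psi(0,1)=\Psi(1,1)+O(1/M),\quad\E^v_1\Phi(1,v)=\Phi(0,0)+O(1/M),\quad\|\phi(0,1)\|^2=O(1/M).
\]
By \eqref{eq:Delta}, $\Psi(1,1)\le\E^v_1\E^u_{1,1}\|f\|^2\le2h+o(1)$. By \eqref{eq:Delta}--\eqref{eq:Psi},
\[
2\lambda_0+o(1)=\E^v_1\E^u_{0,1}\|f\|^2=\|\phi(0,1)\|^2+\Psi(0,1)+\E^v_1\Phi(1,v).
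\]
Together these yield
\begin{equation}\label{eq:Philow}
\Phi(0,0)\ge2\lambda_0-2h-O(1/M)-o(1).
\end{equation}

\emph{Step 4: many exchanged vertices.} For $0\le j\le M$, let $\varphi(j)=\pE\,\Phi(js_0,x^1+\dots+x^j)$. Expand each monomial in $x^1+\dots+x^j$, and group the terms by which superscripts coincide. By permutation invariance, $\varphi$ is a polynomial in $j$ of degree at most $2\ell$. It satisfies $\varphi(0)=\Phi(0,0)$ and $\varphi(j)\ge0$ for $1\le j\le M$.

Let $s=js_0$ and $v=x^1+\dots+x^j$, with $j\ge1$. On tuples of disjoint sets, $v$ is the indicator of an $s$-set, so $\E^u_{0,s}\|f\|^2=\E^u_{0,s}\Delta/\sqrt d$ there. Also $\pE v_i\ge0$ and $\pE v_iv_{i'}\ge0$, since $\ell\ge2$. By \eqref{eq:Delta} and \eqref{eq:Phi},
\[
s\sqrt d\,\varphi(j)\le2s\bar e-2\Bigl(1-\frac s{|C'|}\Bigr)\sum_{i\in V}e_i\,\pE v_i-\pE\,v^\top Av-s(s-1)q .
\]
In particular $\varphi(j)\le C$. For $j=1$, the definition of $V$ and \eqref{eq:pseudo} give $\varphi(1)\le2\lambda_0-2+3\epsilon+o(1)$, because the terms of order $s_0^2q$ cancel. By Lemma~\ref{lem:poly},
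\[
\Phi(0,0)\le2\lambda_0-2+3\epsilon+O(1/M)+o(1).
\]
Since $h<1$, this contradicts \eqref{eq:Philow} when $\epsilon$ is small and $M$ is large.
\end{proof}

\appendix
\section{Bounds on spectral norms and degrees}\label{app:facts}

\begin{lemma}\label{lem:norm}
Let $W$ be a symmetric $n\times n$ matrix with zero diagonal and independent centered entries above it.
\begin{enumerate}
\item[(a)] \cite{BY} If the entries have one fixed law, with variance $v$ and finite fourth moment, then $\|W\|\le(2+o(1))\sqrt{vn}$ w.h.p.
\item[(b)] \cite[Section 4]{LHY} If the entries are uniformly bounded and $d=\max_i\sum_j\E W_{ij}^2\gg\log n$, then $\|W\|\le(2+o(1))\sqrt d$, both w.h.p.\ and in expectation.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:deg}]
(a) For $N=(1+o(1))K$, the Chernoff bound and Stirling's formula give
\begin{align*}
\Prob\{\Binom(N,p)\le\rho\gamma\log n\}&=n^{-\rho I(a,\gamma)+o(1)}&&(0<\gamma<a),\\
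\Prob\{\Binom(N,q)\ge\rho\gamma\log n\}&=n^{-\rho I(b,\gamma)+o(1)}&&(\gamma>b).
\end{align*}
Chernoff and union bounds give the lower bound on the minimum and both upper bounds on maxima. The $e_j$ with $j\notin C^*$ are independent, which gives the lower bound on their maximum. Next fix $C_0\subset C^*$ of size $\lfloor K/\log^2n\rfloor$. The degrees from $C_0$ into $C^*\setminus C_0$ are independent, and w.h.p.\ at least $M$ of them are at most $Kq+(h_1+\epsilon)\sqrt d$. Choose $M$ such vertices. Since $p|C_0|\to0$, w.h.p.\ they have no neighbor in $C_0$.

(b) By the Chernoff bound, $e_i$ deviates from its mean by $\epsilon\sqrt d/2$ with probability at most $n^{-c}$, also after a bounded number of its summands are removed. Markov's inequality bounds the size of the set. Now fix distinct vertices $v,i_1,\dots,i_k$, and remove from $e_{i_1},\dots,e_{i_k}$ all summands within these $k+1$ vertices. The remaining sums are independent of each other and of the pairs $vi_1,\dots,vi_k$. So some vertex has $k$ neighbors in the set with probability at most $n(np\,n^{-c})^k$. This tends to zero for fixed $k>1/c$.
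\end{proof}

\section{Proof of Lemma~\ref{lem:approx}}\label{app:approx}
Write $\Gamma(F)=F^*F$. Let $\mathcal C$ be the cone of pointwise positive semidefinite matrix polynomials of degree at most $D$. It is preserved by $T_u$ for $u\ge0$. We use the Riesz--Thorin and Stein interpolation theorems for the norms $\|\cdot\|_k$ \cite{PX}, in the following form. Suppose a bounded analytic family of operators on a strip has $\infty\to\infty$ norm at most $1$ on one boundary line and $2\to2$ norm at most $B$ on the other. Then it has $4\to4$ norm at most $\sqrt B$ on the middle line.

\emph{Splitting the noise.} Let $L=2^J$, with $J$ chosen below. For $0\le j\le J$, put $u_j=2^j\epsilon/(2L)$ and $n_j=8j^22^j$. Give each variable an independent exponential clock of rate one, and let $R_j$ be the set of variables whose clocks ring by time $u_j$. A set $H$ \emph{stops} at the first $j$ with $|H\cap R_j|>n_j$. It \emph{survives} if there is no such $j\le J$. For $F=\sum_H\hat F(H)\chi_H$ and $I\subset R$, let
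\[
F_{R,I}=\sum_{H:\,H\cap R=I}\hat F(H)\chi_{H\setminus R}.
\]
Let $\cB_jF$ be the vertical stack of the matrices $\sqrt{\Prob(R_0,\dots,R_j)}\,F_{R_j,I}$, over all values of $(R_0,\dots,R_j)$ and all $I\subset R_j$ that stop at $j$. Define $\cA F$ in the same way, with $j=J$ and the sets $I$ that survive. These maps are linear and do not raise the degree.

By Parseval's identity, averaging $\Gamma(F_{R_{j-1},I})$ over the variables in $R_j\setminus R_{j-1}$ gives $\sum_{I'\subset R_j\setminus R_{j-1}}\Gamma(F_{R_j,I\cup I'})$. Induction on $j$ yields
\begin{equation}\label{eq:split}
T_{u_J}\Gamma(F)=\Gamma(\cA F)+\sum_{j=0}^JT_{u_J-u_j}\Gamma(\cB_jF),\qquad\Gamma(\cB_jF)\preceq T_{u_j}\Gamma(F).
\end{equation}
So $\cA$ and $\cB_j$ have $\infty\to\infty$ norm at most $1$. Moreover,
\[
\|\cB_jF\|_2^2=\sum_H\|\hat F(H)\|_{\rm F}^2\,\Prob\{H\text{ stops at }j\},\qquad\|\cA F\|_2^2=\sum_H\|\hat F(H)\|_{\rm F}^2\,\Prob\{H\text{ survives}\}.
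\]
We apply \eqref{eq:split} to $F=U^{1/2}$, normalized so that $\|U\|_2=\|F\|_4^2=1$.

\emph{The terms $\cB_j$.} We have $\Gamma(\cB_0F)(X)=\frac12\E[(F'-F'')^2\mid X]$, where $F',F''$ are the values of $F$ at two independent resamplings of $X$ on $R_0$. Since $-F''\preceq F'-F''\preceq F'$, Weyl's monotonicity principle gives $\Tr(F'-F'')^4\le\Tr F'^4+\Tr F''^4$. By Jensen's inequality, $\|\Gamma(\cB_0F)\|_2\le2^{-1/2}$.

Let $j\ge1$. Given $R_j$, its elements lie in $R_{j-1}$ independently, each with probability at least $1/2$. Since $n_j/2-n_{j-1}\ge4j2^j$, Hoeffding's inequality gives
\[
\Prob\{H\text{ stops at }j\}\le\Prob\{\Binom(n_j,1/2)\le n_{j-1}\}\le\exp(-4\cdot2^j).
\]
By interpolation, $\|\Gamma(\cB_jF)\|_2=\|\cB_jF\|_4^2\le\exp(-2\cdot2^j)$.

\emph{The term $\cA$.} Define $s>0$ by $2s=(1-\mathrm e^{-\epsilon/2})(1-\mathrm e^{-1})$. By Markov's inequality,
\[
\Prob\{H\text{ survives}\}\le\mathrm e^{n_J}\E\mathrm e^{-|H\cap R_J|}\le\mathrm e^{n_J-2s|H|}.
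\]
Hence $\cA T_u$ has $2\to2$ norm at most $\mathrm e^{n_J/2}$ for complex $u$ with $\operatorname{Re}u\ge-s$. It has $\infty\to\infty$ norm at most $1$ for real $u\ge0$. Put $u(\zeta)=s(\cosh\zeta-1)$, and interpolate on the two strips $0\le\pm\operatorname{Im}\zeta\le\pi/2$. Together with the three-lines theorem, this bounds the $4\to4$ norm of $\cA T_{u(\zeta)}$ by $\mathrm e^{n_J/4}$ for $|\operatorname{Im}\zeta|\le\pi/4$.

The image of the open strip $|\operatorname{Im}\zeta|<\pi/4$ under $\cosh$ is $\{x+\mathrm iy:x>0,\ x^2-y^2>1/2\}$. So
\[
\mathcal O=\{0\}\cup\{\mathrm e^{-u(\zeta)}:|\operatorname{Im}\zeta|<\pi/4\}
\]
is a bounded connected open set that contains $0$ and $1$ and depends only on $\epsilon$. Let $Y$ be orthogonal to all polynomials of degree at most $D/2$, with $\|Y\|_{4/3}\le1$. The polynomial
\[
f(z)=\sum_Hz^{|H|}\,\E\ip{Y}{\cA(\hat F(H)\chi_H)}
\]
vanishes to order at least $D/2$ at $0$, and is bounded by $\mathrm e^{n_J/4}$ on $\mathcal O$. The Lindel\"of principle gives $|f(1)|\le\mathrm e^{n_J/4-c_1D}$, where $2c_1>0$ is the Green function of $\mathcal O$ at the pair $(0,1)$.

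Choose $J$ maximal with $n_J\le c_1D$, so that $L\asymp D/\log^2D$. By duality there is $G$ of degree at most $D/2$ with $\|\cA F-G\|_4\le\mathrm e^{-c_1D/2}$. We have $\Gamma(G)\in\mathcal C$, and H\"older's inequality gives $\|\Gamma(\cA F)-\Gamma(G)\|_2\le\delta$, where $\delta=3\mathrm e^{-c_1D/2}$.

\emph{Recursion.} Let $a_i\le1$ be the supremum of the $\|\cdot\|_2$-distance from $T_{iu_0}U$ to $\mathcal C$, over all $U\succeq0$ with $\|U\|_2\le1$. Each $\Gamma(\cB_jF)$ is again positive semidefinite and has the same dimension as $U$. Applying $T_{(i-L)u_0}$ to \eqref{eq:split} therefore gives, for $i\ge L$,
\[
a_i\le\delta+2^{-1/2}a_{i-1}+\sum_{j=1}^J\mathrm e^{-2\cdot2^j}a_{i-2^j}.
\]
Since $2^{-1/2}\mathrm e^{0.1}+\sum_{j\ge1}\mathrm e^{-1.9\cdot2^j}<0.9$, induction gives $a_i\le\mathrm e^{-(i-L)/10}+10\delta$. Taking $i=2L$ proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:row}}\label{app:row}
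Expectations here are under the product $\Bern(q)$ measure. For a group of $N$ coordinates, let $h_j=j!N^{-j/2}\sum_{|H|=j}\chi_H$ and $Y=h_1$. With $\gamma=(1-2q)/\sqrt{q(1-q)}$ we have $\chi_e^2=1+\gamma\chi_e$, and so
\[
Yh_j=h_{j+1}+j\gamma N^{-1/2}h_j+j\bigl(1-(j-1)/N\bigr)h_{j-1}.
\]
Since $N_\pm q(1-q)\to\infty$, each $h_j$ is a polynomial in $Y$ whose coefficients converge to those of the $j$th monic Hermite polynomial. Also $(Y_+,Y_-)$ converges in law to $\cN(0,1)^{\otimes2}$. Put $h_{jk}=h_j(Y_+)h_k(Y_-)$, so that $\E h_{jk}^2\le j!\,k!$.

We seek $\nu$ with a density $\varphi(Y_+,Y_-)$. The required identities are the linear equations
\begin{equation}\label{eq:match}
\E[\varphi h_{jk}]=j!\,k!\binom{N_+}j\binom{N_-}k\frac{c_{j+k}z_+^jz_-^k}{(mnN_+)^{j/2}(mnN_-)^{k/2}},\qquad j+k\le30 .
\end{equation}
They include $\E\varphi=1$. Since $\pi_+z_+^2\to1$ and $\pi_-z_-^2\to0$, the right sides converge to the Hermite moments of $\cN(0,1-(1+\epsilon)\tau^2)\otimes\cN(0,1)$. Because $0<(1+\epsilon)\tau^2<1$, this law has a bounded, continuous, positive density $\varphi_0$ with respect to $\cN(0,1)^{\otimes2}$. By uniform integrability, $\varphi_0$ satisfies \eqref{eq:match} up to $o(1)$.

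Fix a nonzero continuous function $B\ge0$ with compact support in $\mathbb R^2$, and set
\[
\varphi=\varphi_0+B\sum_{j+k\le30}a_{jk}h_{jk}.
\]
The matrix $(\E[Bh_{jk}h_{j'k'}])$ converges to a positive definite Gram matrix. So \eqref{eq:match} has a solution with all $a_{jk}=o(1)$. Since $\varphi_0$ is bounded below on the support of $B$, we have $0\le\varphi\le C$ for large $n$.

Finally, Parseval's identity gives $\binom{N_+}j\binom{N_-}k(\E_\nu\chi_H)^2\le C^2$. Together with $\binom Nj\ge N^j/(\mathrm e^jj!)$, this gives the bound on $\hat\nu(j,k)$.\qed

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}
\emph{Step 1: marked graphs.} For $J\subset V(H)$, put $w(H,J)=\E[(\E[g_H\mid\omega_J])^2]$. Let $f=\sum_Jf_J$ be the Efron--Stein decomposition in the labels, and let $L=\log^3n$. Only the terms with $J\subset V(H)$ correlate with $g_H$, and $|V(H)|\le2D$. By Cauchy--Schwarz,
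\[
(\E[fg_H])^2\le(1+1/L)^{2D}\sum_{J\subset V(H)}L^{|J|}\,\E[f_J^2]\,w(H,J).
\]
By symmetry, the sum of $w(H,J)$ over $H$ with $V(H)\supset J$ depends only on $j=|J|$. Also $\binom nj\ge(n/(2D))^j$ for $j\le2D$. Hence, with $\zeta=2DL/n\le1$,
\[
\sum_{|H|\le D}(\E[fg_H])^2\le\mathrm e^{2D/L}\,\Sigma\,\E f^2,\qquad\Sigma=\sum_{|H|\le D}\ \sum_{J\subset V(H)}\zeta^{|J|}w(H,J).
\]
It remains to show that $\log\Sigma=O(D/L)$.

\emph{Step 2: the weight of one graph.} Call the vertices of $J$ \emph{marked}. A \emph{core} vertex is marked or has degree at least three. A \emph{free leaf} is an unmarked vertex of degree one, and a \emph{hub} is a neighbor of a free leaf.

By $\E z=0$, (P1) and (P2), averaging $g_H$ over the label of a free leaf gives zero unless its hub has label $0$ and degree above $30$. We may therefore assume that every hub has degree above $30$, and multiply $g_H$ by the indicator that all hubs have label $0$. The edges not incident to free leaves split into cycle components without core vertices, and into \emph{paths}. A path joins two core vertices, possibly equal, through unmarked vertices of degree two.

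Fix the labels of the core vertices and consider a path. At each end, define the \emph{anchor} to be the end vertex if its label is nonzero, and the next vertex along the path otherwise. Condition on the labels of the anchors as well. If an anchor has label $0$, then $g_H=0$. Otherwise let $l$ be the distance between the two anchors along the path, which is at least the path length minus two.

For $l\ge1$, consider the factors of the two products in \eqref{eq:gH} that belong to edges and vertices strictly between the anchors. Their product averages to $F_l\ip z{z'}$, where $z,z'$ are the vectors of the anchors and
\[
F_0=1,\qquad F_1=2\tau,\qquad F_l=2\tau F_{l-1}-\tau^2F_{l-2}.
\]
The two terms correspond to the first intermediate vertex having a nonzero or a zero label; we use $\E zz^\top=\Id$ and (P1). Thus $F_l=(l+1)\tau^l$, which decays geometrically although $F_1$ is close to $2$. For $l=0$ there are no such factors.

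Now bound $|\ip z{z'}|$ by $\eta\eta'$, and apply (P3) at the core vertices of label $0$. Each anchor outside the core then carries a factor $\eta^2$, and each free leaf carries $\eta$. A core vertex of degree $k$ carries $\eta^k$ if its label is nonzero, and $C^k\sqrt{k!}$ otherwise. A cycle component is handled in the same way, by first conditioning on one of its labels. Average over the unmarked labels, square, and average over the marked labels. By \eqref{eq:moments}, $(mn)^{|H|}w(H,J)$ is at most the product of the following factors:
\[
\begin{array}{ll}
C(l+1)^2\tau^{2l}&\text{for each path or cycle component of length }l,\\
C\sqrt\kappa&\text{for each free leaf},\\
C^kk!&\text{for each hub of degree }k>30,\\
C^kk!\,\kappa^{2-k}&\text{for each other unmarked core vertex, of degree }k\ge3,\\
C^kk!\,\kappa^{1-k}&\text{for each other marked vertex, of degree }k\ge1.
\end{array}
\]

\emph{Step 3: enumeration.} Suppose the core vertex $v$ has $a_v$ free leaves and $b_v$ path ends. Order both lists. This counts each $(H,J)$ exactly $\prod_va_v!\,b_v!$ times. An ordered object is determined by the following data.
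\begin{itemize}
\item The core vertices, their marks, and the numbers $a_v,b_v$.
\item The edges to free leaves, with at most $mn$ choices each.
\item A perfect matching of the path ends. There are at most $D$ paths, so there are at most $(2D)^{\sum_vb_v/2}$ matchings.
\item For each matched pair, a length $l$ and one of at most $m^ln^{l-1}$ paths.
\item A set of cycles, with at most $(mn)^l$ candidates of each length $l$.
\end{itemize}
Include the factor $(mn)^{-|H|}$ and sum over lengths. Since $\sum_l(l+1)^2\tau^{2l}<\infty$, each path contributes $C/n$, and all sets of cycles together contribute a constant factor. Define $\delta$ by $\sqrt{D/n}=\delta\kappa$, so that $\delta\asymp\log^{-5}n$. Including the count of matchings, each path end has weight $C\delta\kappa$. Each free leaf has weight $C\sqrt\kappa$.

The remaining sum factorizes over the $n$ vertices, and $\Sigma\le C(1+X)^n$ with
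\[
X=\kappa^2\sum_{k\ge3}(C\delta)^k+\zeta\kappa\sum_{k\ge1}(C\delta)^k+2\sum_{k>30}C^k(\sqrt\kappa+\delta\kappa)^k .
\]
In the last sum, the factors $k!/(a_v!\,b_v!)$ were summed by the binomial theorem. Since $n\kappa^2=D/\delta^2$ and $\kappa=O(1/\log n)$,
\[
nX\le CD\bigl(\delta+L\kappa\delta+\delta^{-2}\kappa^{27/2}\bigr)=O(D/\log^3n).
\]
This proves the lemma.\qed

\end{document}
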